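# A necessary and sufficient graph condition for size-independent robust stability of linear networks with asynchronous sample-and-hold links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of identical, scalar, strictly proper, linear time-invariant agents are considered. The agents communicate over an undirected graph through asynchronous sample-and-hold links, and each node samples and updates on its own aperiodic clocks. Stability is required for every real static coupling in a fixed spectral-norm ball, over which the ideal network meets a small-gain condition. The main result is that a family of graphs admits a common sampling rate if and only if its degeneracy is bounded. For $N$ nodes and large degeneracy $D$, the largest admissible sampling interval lies between constant multiples of $1/\min\{\sqrt D,\ln N\}$ and $1/\ln D$, and both orders are attained. If every link has its own clocks instead, the order is $1/\sqrt D$ on every such graph. Sufficiency follows from an integral quadratic constraint that covers all links jointly. Necessity follows from the solution of the Kadison–Singer problem, and it needs only periodic clocks with arbitrarily small offsets.

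**Index Terms:** Integral quadratic constraints, sampled-data networks, scalability, graph degeneracy, triangular truncation

## I. Introduction

In a large digital control network, the nodes rarely share a clock. Each writes samples of its output to a buffer, and its neighbours read that buffer at times of their own. A basic design question is whether one sampling rate can be fixed for the nodes and retained as the network grows.

For a single link, much is known from the input delay approach [2]. Gain and passivity properties of the error due to synchronous sample-and-hold are given in [3], [4], and a gain bound for general time-varying delay in [5]. Cantoni, Kao and Fabbro [1] treat asynchronous links, modelled by composing two sample-and-hold operators. They obtain integral quadratic constraints (IQCs) in the sense of [6]. In closing, they propose that network structure be exploited, and that further IQCs be used for links that share a clock. This raises two questions. Which structure permits a size-independent rate? How much can be gained by accounting for shared clocks?

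The main contribution below is an answer to both questions, for identical linear agents on an undirected graph, in the worst case over norm-bounded static couplings. The relevant parameter is the degeneracy $D$, the largest minimum degree of a subgraph. It is at most $1$ for trees and $5$ for planar graphs, however large their hubs. The findings are as follows, where orders refer to large $D$.

- A family of graphs admits a size-independent rate exactly when $D$ is bounded. The condition is the same for every nonzero agent, so a fixed anti-aliasing filter cannot relax it.
- The best interval that can be certified link by link has order $1/\sqrt D$ on every graph, and the gain bound of [1] attains this order. Link-by-link analysis therefore finds a size-independent rate whenever one exists.
- A joint IQC certifies the true interval, up to a constant factor, on every graph. Its order is $1/\ln D$ for complete, random and disc graphs, and no graph does better. For hypercubes it is $1/\sqrt D$, so knowledge of the shared clocks is worth only a constant factor there.

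Sufficient conditions for the stability of asynchronously sampled networks can be found in [7], [8], and structured IQC conditions for uncertain links in [9]. That small timing offsets can destroy stability is known from the theory of desynchronized systems [10]. The distinguishing feature here is a converse that applies to every graph.

The analysis reduces to the norm of triangular truncation on matrices with a given zero pattern. For full matrices, this norm grows logarithmically [11], [12], a fact used for Gauss–Seidel and coordinate descent methods in [13], [14]. The patterns on which *all* entrywise sign changes are bounded were characterized by Varopoulos [15]; see also [16]. The square-root estimates for independent links are versions of that work. The main new step shows that the much smaller set of sign changes produced by node clocks already forces bounded degeneracy. It rests on the theorem of Marcus, Spielman and Srivastava [17].

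The paper is organized as follows. Section II collects notation and cited results, and Section III defines the network model. The joint IQC and the bounds on its constant are derived in Section IV. Stability certificates, their converse, and examples are given in Section V. Section VI concludes.

## II. Preliminaries

The space of square integrable signals on $[0,\infty)$ is denoted by $\mathbf L_2$, and $\mathfrak j=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or $\mathbf L_2$ norm, and the corresponding induced norms. A causal operator is stable if it is bounded on $\mathbf L_2$. For stable $\Delta$ and symmetric $\Pi$, the notation $\Delta\in\mathrm{IQC}(\Pi)$ means that
$$\left\langle\begin{bmatrix}v\\ \Delta v\end{bmatrix},\Pi\begin{bmatrix}v\\ \Delta v\end{bmatrix}\right\rangle\ge0\quad\text{for all }v\in\mathbf L_2 .$$

The entrywise product of matrices is written $S\circ K$, and $K^+$ has entries $|K_{ij}|$. The coordinate projection onto an index set $U$ is $E_U$. The norm $\|\Theta\|_{\infty\to1}$ is the maximum of $x^\top\Theta y$ over vectors with entries $\pm1$.

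Throughout, $\mathcal G$ is a simple undirected graph on $N$ nodes. The set $\mathcal K(\mathcal G)$ comprises the real $N\times N$ matrices $K$ with $K_{ij}=0$ unless $i=j$ or $\{i,j\}$ is an edge. The degeneracy $D=D(\mathcal G)$ is the largest minimum degree of a subgraph. Repeated removal of a node of least degree numbers the nodes so that each has at most $D$ later neighbours. In particular, there are at most $DN$ edges.

**Proposition 1** ([17, Cor. 1.5]). *Let $g_1,\dots,g_n$ be vectors with $\sum_i g_ig_i^\top\preceq I$ and $\|g_i\|^2\le\eta$. For every positive integer $r$, there is a partition $U_1,\dots,U_r$ of $\{1,\dots,n\}$ such that*
$$\Big\|\sum_{i\in U_c}g_ig_i^\top\Big\|\le\big(r^{-1/2}+\eta^{1/2}\big)^2,\qquad c=1,\dots,r .$$

In [17] the sum is assumed to equal $I$. The form above follows by appending short vectors.

**Proposition 2** (Grothendieck factorization; see [18]). *For every real matrix $\Theta$, there are non-negative unit vectors $p,q$ and a real matrix $K$ such that $\Theta_{ij}=p_iK_{ij}q_j$ and $\|K\|\le2\|\Theta\|_{\infty\to1}$.*

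Rows of $K$ with $p_i=0$ and columns with $q_j=0$ can be set to zero. Then $K$ has the same zero pattern as $\Theta$.

Finally, let $F$ be the $r\times r$ matrix with zero diagonal and $F_{cc'}=1/(c-c')$ otherwise. With $H_r=\sum_{k=1}^r1/k$,
$$\|F\|\le\pi,\qquad\|F^+\|\le2H_r,\qquad\sum_{c,c'}F^+_{cc'}=2r(H_r-1).\tag{1}$$
The first bound is Hilbert's inequality [19]. The other two follow by summing entries.

## III. Asynchronous Sample-and-Hold Networks

As in [1], an event sequence $T$ starts at $0$, increases strictly, and tends to infinity. The corresponding sample-and-hold operator is
$$(\mathscr R_Ty)(t)=y\big(\max(T\cap[0,t])\big).$$
Given $K\in\mathcal K(\mathcal G)$, the coupling $u=Ky$ is implemented as
$$u_i=\sum_jK_{ij}\,\mathscr R_{T^\star_{ij}}\mathscr R_{T'_{ij}}\,y_j .\tag{2}$$
Consecutive events are at most $\tau'$ apart in each sample sequence $T'_{ij}$, and at most $\tau^\star$ apart in each update sequence $T^\star_{ij}$. Each link thus belongs to the class of [1], with the remaining bounds there given by $\tau^\circ=\tau^\star$ and $\tau^\natural=\min\{\tau',\tau^\star\}$. Let $\tau=\tau'+\tau^\star$. Two timing models are considered.

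(i) With *node clocks*, $T'_{ij}=T'_j$ and $T^\star_{ij}=T^\star_i$. Each node offers the same samples to all neighbours, and reads all of its input buffers at once.

(ii) With *link clocks*, the sequences are unrelated.

A certificate that uses only the membership of each link in the class of [1] is valid for link clocks. The second model therefore limits what link-by-link analysis can establish about the first.

For $y(t)=\int_0^tv(x)\,dx$, define the error operator by $\Delta v=Ky-u$, with $u$ as in (2). A *sign matrix* has entries $\pm1$. It is called *ordered* if there are $a,b\in\mathbb R^N$ such that $S_{ij}=1$ exactly when $a_i>b_j$. By slightly lowering $a$ and then perturbing, these $2N$ numbers can be taken to be distinct.

**Lemma 1.** *There are sign matrices $S(t,x)$, determined by the clocks, such that*
$$(\Delta v)(t)=\frac12\int_{\max\{0,t-\tau\}}^t\big(K+S(t,x)\circ K\big)v(x)\,dx .\tag{3}$$
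*With node clocks, every $S(t,x)$ is ordered.*

*Proof.* Let $\lambda_{ij}(t)\in[\max\{0,t-\tau\},t]$ be the time at which the sample held by link $(i,j)$ at time $t$ was taken. Then
$$(\Delta v)_i(t)=\sum_jK_{ij}\int_{\lambda_{ij}(t)}^tv_j(x)\,dx .$$
This is (3), with $S_{ij}(t,x)=1$ exactly when $\lambda_{ij}(t)<x$. With node clocks, put $\psi_i=\max(T_i^\star\cap[0,t])$ and $\phi_j=\min(T'_j\cap[x,\infty))$. Then $\lambda_{ij}(t)<x$ means that $T_j'$ has no event in $[x,\psi_i]$, that is, $\psi_i<\phi_j$. Take $a=-\psi$ and $b=-\phi$. ∎

Accordingly, define
$$\kappa(\mathcal G)=\max\big\{\|S\circ K\|:\ K\in\mathcal K(\mathcal G),\ \|K\|\le1,\ S\text{ ordered}\big\},$$
and define $\bar\kappa(\mathcal G)$ in the same way with all sign matrices allowed. Then $1\le\kappa\le\bar\kappa$, and neither quantity increases on passing to a subgraph.

*Remark 1.* If either of the two operators in (2) is removed, node clocks give a matrix $S_{ij}$ that depends on one index only. Then $\|S\circ K\|=\|K\|$ on every graph. The dependence on the graph found below is thus due to the asynchronous composition.

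## IV. IQC Based Covers (Main Results)

Upper and lower bounds on $\kappa$ and $\bar\kappa$ are established first. They are then combined with Lemma 1 to give a family of IQCs for $\Delta$.

**Lemma 2 (Upper Bounds).** *Let $D_m$ be the largest degeneracy of a subgraph of $\mathcal G$ with at most $m$ nodes, where $1\le m\le N$. Then*
$$\bar\kappa\le1+2\sqrt D\qquad\text{and}\qquad\kappa\le\lceil\log_2(2N/m)\rceil+1+2\sqrt{D_m}.$$

*Proof.* Let $K\in\mathcal K(\mathcal G)$ with $\|K\|\le1$. Number the nodes so that each has at most $D$ later neighbours. The strictly upper triangular part $M$ of $S\circ K$ has at most $D$ nonzero entries in each row. Since the columns of $K$ have norm at most one,
$$\|Mx\|^2\le D\sum_{i,j}K_{ij}^2x_j^2\le D\|x\|^2 .$$
The same argument applies to the transpose of the strictly lower triangular part. The diagonal has norm at most one, so the first bound follows.

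Now let $S$ be ordered. Sort the $2N$ distinct numbers $a_i,b_j$, and cut the list into $\lceil2N/m\rceil$ consecutive groups of size at most $m$. Label the groups in increasing order by binary words of length $l=\lceil\log_2(2N/m)\rceil$. Row $i$ inherits the label of $a_i$, and column $j$ that of $b_j$.

Consider the entries of $S\circ K$ whose row and column labels first differ at a given digit. They form blocks with mutually disjoint rows and mutually disjoint columns. Each block is a submatrix of $K$ or $-K$, so together they have norm at most one. The $l$ digits therefore contribute at most $l$.

The entries with equal labels also form blocks with disjoint rows and columns. Each involves at most $m$ nodes, so the first bound limits their contribution to $1+2\sqrt{D_m}$. ∎

The next lemma is the key to necessity. A graph of large degeneracy may have no short cycles, so the classical examples for full matrices cannot be placed on a subgraph. They are instead spread over the graph, with almost no increase in norm.

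**Lemma 3 (Logarithmic Lower Bound).** *As $D\to\infty$, uniformly over all graphs of degeneracy $D$,*
$$\kappa(\mathcal G)\ge\big(1/\pi-o(1)\big)\ln D .$$

*Proof.* Pass to a subgraph in which all degrees satisfy $d_i\ge D$. Let $R$ be its normalized adjacency matrix, with $R_{ij}=(d_id_j)^{-1/2}$ on edges and zero elsewhere. Then $\|R\|=1$, and $Rp=p$ for the unit vector $p$ proportional to $(\sqrt{d_i})_i$.

Put $Q=(R^2)^{1/2}$, and let $J$ be the matrix sign of $R$, taken as the identity on its kernel. Then
$$R=Q^{1/2}JQ^{1/2},\qquad0\preceq Q\preceq I,\qquad\|J\|=1,\qquad Qp=Jp=p .$$
For the coordinate vectors $e_i$,
$$Q_{ii}\le\|Qe_i\|=\|Re_i\|=\Big(\sum_{j\sim i}\frac1{d_id_j}\Big)^{1/2}\le D^{-1/2}.$$
Fix a positive integer $r$, and let $\varepsilon=r^{1/2}D^{-1/4}$. Proposition 1, applied to $g_i=Q^{1/2}e_i$, gives a partition $U_1,\dots,U_r$ of the nodes with $\sqrt r\,\|Q^{1/2}E_{U_c}\|\le1+\varepsilon$ for every $c$. Hence the map
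$$Zx=\big(\sqrt r\,Q^{1/2}E_{U_c}x\big)_{c=1}^r$$
satisfies $\|Z\|\le1+\varepsilon$.

For an $r\times r$ matrix $M$, define $\Psi(M)=Z^\top(M\otimes J)Z$. If $c(i)$ is the class of node $i$, then
$$\Psi(M)_{ij}=r\,M_{c(i)c(j)}R_{ij},$$
so $\Psi(M)$ is supported on the edges. Take $K=\Psi(F)$, with $F$ as in (1). Then $\|K\|\le\pi(1+\varepsilon)^2$. For the ordered sign matrix given by $a_i=b_i=c(i)$, it holds that $S\circ K=\Psi(F^+)$.

It remains to bound $\|\Psi(F^+)\|$ from below. Let $f\in\mathbb R^r$ have all entries equal to $r^{-1/2}$. Then
$$\langle Zp,f\otimes p\rangle=\sum_c\langle Q^{1/2}E_{U_c}p,p\rangle=\langle Q^{1/2}p,p\rangle=1 .$$
Consequently, $\|Zp-f\otimes p\|^2=\|Zp\|^2-1\le\xi^2$, where $\xi=(2\varepsilon+\varepsilon^2)^{1/2}$. Using $Jp=p$ and (1),
$$p^\top\Psi(F^+)p\ \ge\ f^\top F^+f-(2\xi+\xi^2)\|F^+\|\ \ge\ 2(1-2\xi-\xi^2)H_r-2 .$$
Therefore
$$\kappa(\mathcal G)\ge\frac{2(1-2\xi-\xi^2)H_r-2}{\pi(1+\varepsilon)^2}.$$
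With $r=\lfloor\sqrt D/\ln D\rfloor$, both $\varepsilon$ and $\xi$ tend to zero, and $H_r=(1/2+o(1))\ln D$. ∎

*Remark 2.* For complete graphs, $\kappa=(2/\pi+o(1))\ln D$ by [12]. The coefficient in Lemma 3 is thus within a factor of two of the best possible.

**Lemma 4 (Square-Root Lower Bounds).**

*(i) Every graph satisfies $\bar\kappa\ge\sqrt{D/12}$.*

*(ii) The hypercube of dimension $D$, which has degeneracy $D$, satisfies $\kappa\ge\sqrt D$.*

*(iii) If $\min\{N,\delta\}$ is large enough, some graph on $N$ nodes with all degrees at most $\delta$ satisfies $\kappa\ge\min\{\sqrt\delta,\ln N\}/60$.*

*Proof.* Suppose that $\Theta\in\mathcal K(\mathcal G)$ is nonzero and $S\circ\Theta=\Theta^+$. Proposition 2 gives $K\in\mathcal K(\mathcal G)$ with $p^\top(S\circ K)q=\sum_{i,j}|\Theta_{ij}|$. Hence
$$\frac{\|S\circ K\|}{\|K\|}\ge\frac{\sum_{i,j}|\Theta_{ij}|}{2\|\Theta\|_{\infty\to1}}.\tag{4}$$

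(i) Assume $D\ge1$, and take a subgraph with $n$ nodes and $m\ge nD/2$ edges. Fill the $2m$ corresponding entries of $\Theta$ with independent random signs. For fixed $x,y\in\{\pm1\}^n$, Hoeffding's inequality bounds the probability that $x^\top\Theta y>\sqrt{6mn}$ by $e^{-3n/2}<4^{-n}$. So some choice of signs has $\|\Theta\|_{\infty\to1}\le\sqrt{6mn}$. By (4), $\bar\kappa\ge\sqrt{m/(6n)}\ge\sqrt{D/12}$.

(ii) A skew-symmetric variant of Huang's signing [20] is used. Let $W_0=0$ and
$$W_k=\begin{bmatrix}W_{k-1}&-I\\I&-W_{k-1}\end{bmatrix}.$$
By induction, $W_k^\top=-W_k$ and $W_k^2=-kI$, so $\|W_D\|=\sqrt D$. Rank the nodes recursively, with the first half in the previous order, followed by the second half in the reverse of that order. On every edge, $(W_D)_{ij}=1$ exactly when $i$ is ranked after $j$. For the corresponding ordered $S$, the matrix $S\circ W_D$ is the adjacency matrix, which has norm $D$.

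(iii) The matrix $F$ is sparsified at random. A related gap between orderings and cuts appears in [21]. Let
$$k=\big\lfloor\min\{\sqrt{\delta/8},\ \tfrac12\ln N\}\big\rfloor,\qquad r=\lfloor e^k\rfloor,\qquad n=rk\le N,$$
so that $k\le H_r\le k+1$. Divide $n$ nodes into $r$ classes of size $k$, and leave the other nodes isolated. Join each pair of nodes in classes $c\ne c'$ independently with probability $1/|c-c'|$. Set $\Theta_{ij}=\operatorname{sgn}(c(i)-c(j))$ on edges and zero elsewhere. Then $S\circ\Theta=\Theta^+$ for an ordered $S$. Each of the following holds with probability tending to one as $k\to\infty$.

First, all degrees are at most $8k^2\le\delta$. Each expected degree is at most $2kH_r\le4k^2$, so Chernoff's inequality bounds the failure probability by $ne^{-4k^2/3}$.

Second, $\sum|\Theta_{ij}|\ge nk^2$. This follows from Chebyshev's inequality, since the expected number of edges is $nk(H_r-1)\in[nk(k-1),nk^2]$.

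Third, $\|\Theta\|_{\infty\to1}\le10nk$. The mean of $\Theta$ is the Kronecker product of $F$ with the $k\times k$ matrix of ones. So for $x,y\in\{\pm1\}^n$, the mean of $x^\top\Theta y$ is at most $\pi nk$. Its deviation from the mean is a sum of independent centred terms bounded by $2$, with total variance at most $4nk^2$. By Bernstein's inequality, the deviation exceeds $6nk$ with probability at most $e^{-9n/4}$. A union bound over the $4^n$ pairs $(x,y)$ gives the claim.

When all three hold, (4) gives $\kappa\ge k/20$, which implies the stated bound for large $k$. ∎

**Theorem 1.** *Let $K\in\mathcal K(\mathcal G)$, and let $X,Y\succ0$ be diagonal with $K^\top XK\preceq Y$. For all node clocks,*
$$\Delta\in\mathrm{IQC}\left(\begin{bmatrix}\beta Y&0\\0&-X\end{bmatrix}\right),\qquad\beta=\Big(\frac{(1+\kappa)\,\tau}2\Big)^2 .$$
*In particular, $\|\Delta\|\le(1+\kappa)\tau\|K\|/2$. For link clocks, the same holds with $\bar\kappa$ in place of $\kappa$. The constants satisfy*
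$$\big(\tfrac1\pi-o(1)\big)\ln D\le\kappa\le\min\{1+2\sqrt D,\ 3+\log_2N\},\qquad\sqrt{D/12}\le\bar\kappa\le1+2\sqrt D,$$
*where $o(1)$ refers to $D\to\infty$ and is uniform over graphs.*

*Proof.* The matrix $\tilde K=X^{1/2}KY^{-1/2}$ lies in $\mathcal K(\mathcal G)$ and has norm at most one. Diagonal scaling commutes with the entrywise product in (3). Therefore
$$\|X^{1/2}(\Delta v)(t)\|\le\frac{1+\kappa}2\int_{\max\{0,t-\tau\}}^t\|Y^{1/2}v(x)\|\,dx,$$
with $\bar\kappa$ in the case of link clocks. Young's convolution inequality gives the IQC. For $K\neq0$, the choice $X=I$ and $Y=\|K\|^2I$ gives the gain bound. The remaining bounds are Lemma 2 with $m=1$, Lemma 3, and Lemma 4(i). ∎

*Remark 3.* Let $\tau'=\tau^\star=h$. By [1, Lem. 3], the error operator of each link has gain at most $g=(4/\pi+\sqrt2)h$. The triangle inequality then gives $\|\Delta\|\le g\|K^+\|\le g\bar\kappa\|K\|$. For link clocks, the bound of [1] thus has the same order as Theorem 1.

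## V. Robust Performance Analysis of Sampled-Data Networks

Consider the agents
$$\dot x_i=Ax_i+B(u_i+d_i),\qquad y_i=Cx_i,\qquad x_i(0)=0,$$
where $(A,B,C)$ is a real minimal realization of a nonzero scalar transfer function. Any anti-aliasing filter is included in this realization. The agents are coupled by (2), with
$$K=k_0I+K_1,\qquad K_1\in\mathcal K(\mathcal G),\qquad\|K_1\|\le L.\tag{5}$$
The local gain $k_0\in\mathbb R$ and the radius $L>0$ are fixed. It is assumed throughout that
$$A+k_0BC\ \text{is Hurwitz and}\ L\|P\|<1,\quad\text{where }P(s)=C(sI-A-k_0BC)^{-1}B.\tag{6}$$
The ideal network, in which $u=Ky$, then has the stable closed-loop map $G=P(I-K_1P)^{-1}$ from $d$ to $y$. On every graph,
$$\|G\|\le\gamma_0=\frac{\|P\|}{1-L\|P\|},\qquad\|sG\|\le\gamma_1=\frac{\|sP\|}{1-L\|P\|}.$$

The sampled-data network has unique solutions, since every bounded interval contains finitely many events. It is called stable if $d\mapsto y$ is stable. Let $h^*(\mathcal G)$ be the supremum of those $h$ for which it is stable for all couplings (5) and all node clocks with $\tau'=\tau^\star=h$. Define $\bar h(\mathcal G)$ in the same way for link clocks, so that $\bar h\le h^*$. All constants below depend only on $(A,B,C,k_0,L)$.

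**Theorem 2 (Robust Stability and Performance).** *Let $c_1=1/(4\gamma_1(|k_0|+L))$. If $h\le c_1/\kappa(\mathcal G)$, then $\|d\mapsto y\|\le2\gamma_0$ for all couplings (5) and all node clocks with $\tau'=\tau^\star=h$. The same holds for link clocks with $\bar\kappa$ in place of $\kappa$.*

*Proof.* With $v=\dot y$ and $w=\Delta v$, the loop equations are $y=G(d-w)$ and $v=sG(d-w)$. Theorem 1 gives
$$\|\Delta\|\le2\kappa h(|k_0|+L)\le\frac1{2\gamma_1}.$$
By causality, $\|w\|\le\|d-w\|/2$ on every finite horizon. Hence $\|d-w\|\le2\|d\|$, and the result follows. ∎

**Theorem 3 (Converse).** *There are constants $c_2,\kappa_0>0$ with the following properties.*

*(i) If $\kappa(\mathcal G)\ge\kappa_0$ and $h=c_2/\kappa(\mathcal G)$, then some coupling (5) and some node clocks make the network unstable. Each node samples and updates on a single clock of period $h$, apart from the event at $0$. The offsets between these clocks can be arbitrarily small.*

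*(ii) If $\bar\kappa(\mathcal G)\ge\kappa_0$ and $h=c_2/\bar\kappa(\mathcal G)$, then some coupling (5) and some link clocks with $\tau'=\tau^\star=h$ make the network unstable. All links can share one sample sequence.*

*Proof.* Let $\hat\kappa$ stand for $\kappa$ in case (i) and $\bar\kappa$ in case (ii). Assume $\hat\kappa\ge2$.

*Step 1: a skew-symmetric coupling.* Let $S$ and $\hat K$ attain $\hat\kappa$. For a uniformly random set $U$ of nodes, the mean of $S\circ(E_U\hat KE_{U^c})$ is one quarter of the off-diagonal part of $S\circ\hat K$. So for some $U$, the matrix $K_U=E_U\hat KE_{U^c}$ satisfies $\|S\circ K_U\|\ge(\hat\kappa-1)/4\ge\hat\kappa/8$.

Let $W=K_U-K_U^\top\in\mathcal K(\mathcal G)$. Put $\Sigma_{ij}=S_{ij}=-\Sigma_{ji}$ for $i\in U$ and $j\notin U$, and let the other entries of $\Sigma$ be zero. Then
$$W^\top=-W,\qquad\|W\|\le1,\qquad(\Sigma\circ W)^\top=\Sigma\circ W,\qquad\|\Sigma\circ W\|\ge\hat\kappa/8 .$$
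In case (i), let $\alpha_i=a_i$ for $i\in U$ and $\alpha_j=b_j$ for $j\notin U$. Then $\Sigma_{ij}=\operatorname{sgn}(\alpha_i-\alpha_j)$ wherever $W_{ij}\ne0$.

*Step 2: a discrete-time model.* Take $K_1=\mu W$, with $\mu\in[-L,L]$ to be chosen. Let $\Gamma=\int_0^he^{At}B\,dt$ and $A_h=e^{Ah}+k_0\Gamma C$. Consider
$$\begin{aligned}x_i[k+1]&=A_hx_i[k]+\Gamma\tilde u_i[k],\qquad y_i[k]=Cx_i[k],\\ \tilde u[k]&=\tfrac\mu2(W+\Sigma\circ W)\,y[k]+\tfrac\mu2(W-\Sigma\circ W)\,y[k-1].\end{aligned}\tag{7}$$
Define
$$\Phi(z)=\tfrac12(1-z^{-1})\,C(zI-A_h)^{-1}\Gamma,\qquad M(z)=\Sigma\circ W+\frac{z+1}{z-1}W .$$
Suppose that $A_h$ is Schur stable and $|z|>1$. Substitution shows that (7) has a solution with $y[k]=z^k\bar y\ne0$ whenever $1$ is an eigenvalue of $\mu\Phi(z)M(z)$.

*Step 3: a growing solution.* Choose $s_0>0$ with $P(s_0)\neq0$, and let $c_0=s_0|P(s_0)|/4$. As $h\to0$,
$$A_h=I+h(A+k_0BC)+O(h^2),\qquad\Phi(e^{s_0h})/h\to s_0P(s_0)/2 .$$
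So there is $h_0>0$ such that, for $h\le h_0$, the matrix $A_h$ is Schur stable and $|\Phi(e^{s_0h})|>c_0h$. Set $c_2=8/(c_0L)$ and $\kappa_0=\max\{2,c_2/h_0\}$. Then $h=c_2/\hat\kappa\le h_0$ when $\hat\kappa\ge\kappa_0$.

The function $\Phi$ is analytic on $|z|\ge1$, vanishes at infinity, and is not constant. Its Nyquist curve $\Phi(e^{\mathfrak j\theta})$ therefore meets the real axis only finitely often in one period. Since $\Phi(e^{s_0h})$ is real and $\Phi$ is an open map, $\Phi$ takes in $|z|>1$ a real value $\zeta$ that is off this curve and satisfies $|\zeta|>c_0h$.

By the argument principle, the curve winds around $\zeta$, so it crosses the ray $\{t\zeta:t>1\}$. Thus there is a real $\theta_0$ such that $\Phi(e^{\mathfrak j\theta_0})$ is real with modulus above $c_0h$, and $\operatorname{Im}\Phi(e^{\mathfrak j\theta})$ changes sign at $\theta_0$. Since $\Phi(1)=0$, it follows that $e^{\mathfrak j\theta_0}\ne1$.

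For real $\theta$ near $\theta_0$, the matrix
$$M(e^{\mathfrak j\theta})=\Sigma\circ W-\mathfrak j\cot(\theta/2)\,W$$
is Hermitian. Its norm is at least that of its entrywise real part, and hence at least $\hat\kappa/8$. By Rellich's theorem [22, Ch. II, §6], the eigenvalues of an analytic Hermitian family can be chosen analytic. So $M(e^{\mathfrak j\theta})$ has an eigenvalue $\nu(\theta)$ that is analytic in a complex neighbourhood of $\theta_0$, real for real $\theta$, and satisfies $|\nu(\theta_0)|\ge\hat\kappa/8$.

Let $\ell(\theta)=\Phi(e^{\mathfrak j\theta})\nu(\theta)$. Near $\theta_0$, it holds that $|\ell|>c_0h\hat\kappa/8=1/L$. Moreover, $\operatorname{Im}\ell$ has opposite signs at the ends of a short real interval around $\theta_0$. These signs persist when the interval is moved slightly into the lower half-plane. So $\ell(\theta)$ is real at some point with $\operatorname{Im}\theta<0$. With $\mu=1/\ell(\theta)\in(-L,L)$ and $z=e^{\mathfrak j\theta}$, the recursion (7) has an exponential solution with $|z|>1$.

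*Step 4: the clocks.* In case (i), rescale the $\alpha_i$, preserving their order, into $(0,\epsilon)$ for any $\epsilon\in(0,h]$. Let node $i$ sample and update at the times $\alpha_i+kh$, and put $x_i[k]=x_i(\alpha_i+kh)$. At time $\alpha_i+kh$, node $i$ reads $y_j[k]$ if $\alpha_j\le\alpha_i$, and $y_j[k-1]$ otherwise. The unforced network is therefore described exactly by (7).

In case (ii), let all links sample at the times $kh$. Links with $\Sigma_{ij}=-1$ update at the times $kh-\epsilon$, and all others at the times $kh$. With $x[k]=x(kh)$, the transition matrix of $(x[k],y[k-1])$ tends to that of (7) as $\epsilon\to0$. It therefore has an eigenvalue outside the closed unit disc for small $\epsilon>0$. The corresponding solution has $y\not\equiv0$, since otherwise $u\equiv0$, and then $x\equiv0$ by observability.

In both cases, a real or imaginary part gives an unforced real solution $(\hat x,\hat u,\hat y)$, for the periodically extended clocks, with $\hat y\notin\mathbf L_2$.

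*Step 5: excitation.* By controllability, there is an agent input $e$ that steers $x(0)=0$ to $\hat x(h)$ and equals $\hat u$ for $t\ge h$. Let $y$ be the resulting output. Let $u$ be given by (2), with the event at $0$ included in each clock, and put $d=e-u$. These signals solve the closed-loop equations.

For $t\ge3h$, the value $u(t)$ involves only samples taken at or after time $h$, so $u(t)=\hat u(t)$ and $d(t)=0$. Thus $d\in\mathbf L_2$, whereas $y=\hat y$ on $[h,\infty)$. The network is unstable. ∎

Theorems 2 and 3 show that $h^*$ is within constant factors of $1/\kappa$ whenever $\kappa\ge\kappa_0$, and likewise for $\bar h$ and $\bar\kappa$. In this range, no other multiplier or Lyapunov functional can improve the worst-case interval certified through Theorem 1 by more than the factor $c_2/c_1$.

**Theorem 4 (Scalability).** *Under (5) and (6), the following are equivalent for any family $\mathscr F$ of graphs:*

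*(a) $\inf_{\mathcal G\in\mathscr F}h^*(\mathcal G)>0$;*

*(b) $\inf_{\mathcal G\in\mathscr F}\bar h(\mathcal G)>0$;*

*(c) $\sup_{\mathcal G\in\mathscr F}D(\mathcal G)<\infty$.*

*Further, there are constants $c_3,c_4,D_0>0$ such that every graph with $D\ge D_0$ satisfies*
$$\frac{c_3}{\min\{\sqrt D,\ln N\}}\le h^*(\mathcal G)\le\frac{c_4}{\ln D},\qquad\frac{c_3}{\sqrt D}\le\bar h(\mathcal G)\le\frac{c_4}{\sqrt D}.\tag{8}$$

*Proof.* By Lemma 3, $\bar\kappa\ge\kappa\ge\kappa_0$ for large $D$. Then (8) follows from Theorems 1–3. For every graph, Theorem 2 and Lemma 2 give $h^*\ge\bar h\ge c_1/(1+2\sqrt D)$. So (c) implies (b), and (b) implies (a). The upper bound on $h^*$ in (8) shows that (a) implies (c). ∎

*Remark 4.* Necessity concerns the worst case over gains of both signs. If the off-diagonal entries of $K$ all have one sign, as for a graph Laplacian, then $\|S\circ K\|\le\|K^+\|\le3\|K\|$. By (3), the bound $\|\Delta\|\le2\tau\|K\|$ then holds on every graph.

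*Remark 5.* The relationship between links mentioned in [1] is a common source and sample sequence, with distinct update sequences. By Theorem 3(ii), this alone does not improve the order $1/\sqrt D$. The improvements below also use the fact that each receiver reads its buffers at once.

The following examples show that both bounds on $h^*$ in (8) are attained in order. The symbol $\asymp$ denotes equality up to constant factors for large $D$.

| Graph | $h^*$ (node clocks) | $\bar h$ (link clocks) |
|---|---|---|
| Trees, planar graphs, bounded degree | bounded below | bounded below |
| Complete graphs and disc graphs | $\asymp1/\ln D$ | $\asymp1/\sqrt D$ |
| Random graphs, with high probability | $\asymp1/\ln D$ | $\asymp1/\sqrt D$ |
| Hypercubes | $\asymp1/\sqrt D$ | $\asymp1/\sqrt D$ |

The first row, the last column and the entry for complete graphs follow from Theorem 4. The hypercube entry follows from Lemma 4(ii) and Theorem 3. In the same way, Lemma 4(iii) shows that the least value of $h^*$ over graphs with $N$ nodes and degrees at most $\delta$ has order $1/\min\{\sqrt\delta,\ln N\}$, for large $N$ and $\delta$. For the two remaining entries, it suffices to show that $\kappa=O(\ln D)$.

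In a disc graph, the nodes are points in the plane, and two nodes are joined exactly when their distance is at most one. Tile the plane by half-open squares of side $1/2$. The nodes in a square form a clique, so there are at most $D+1$ of them. Squares joined by an edge differ by one of $25$ offsets. For each offset, the corresponding blocks of $S\circ K$ have disjoint rows and disjoint columns. The binary labelling in Lemma 2, with groups of size one, applies to each block. Hence $\kappa\le25\lceil\log_2(2D+2)\rceil$.

In a random graph, each edge is present independently with probability $\delta/N$, where $4\le\delta\le N$. The probability that some set of $n$ nodes spans at least $2n$ edges is at most
$$\Big(\frac{eN}n\Big)^n\Big(\frac{en\delta}{4N}\Big)^{2n}=\Big(\frac{e^3\delta^2n}{16N}\Big)^n .$$
For $n\le N/\delta^3$, the base is at most $\min\{1/3,\,2(n/N)^{1/3}\}$, so the sum over these $n$ tends to zero as $N\to\infty$. With probability tending to one, it follows that $D_m\le3$ for $m=\max\{1,\lfloor N/\delta^3\rfloor\}$. Lemma 2 then gives $\kappa\le3\log_2\delta+8$. With probability tending to one there are also at least $N\delta/4$ edges, so $\delta\le4D$.

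For a numerical illustration, take $P(s)=1/(s+1)$, $k_0=0$ and $L=1/2$. With one common periodic clock, the transition matrix is $e^{-h}I+(1-e^{-h})K$, so the network is stable on every graph for every $h$. Now take the hypercube, with $K=\mu W_D/\sqrt D$ and clock offsets ranked as in Lemma 4(ii). Then $\Phi(-1)=-\tanh(h/2)$, and $M(-1)$ has the eigenvalue $\sqrt D$. A persistent oscillation occurs when $\mu\sqrt D\tanh(h/2)=-1$. Together with the small-gain condition $\gamma_1\|\Delta\|<1$, this gives
$$\frac1{2(1+\sqrt D)}\le h^*\le2\operatorname{artanh}\frac2{\sqrt D}\qquad\text{for }D>4 .$$

## VI. Conclusion

For identical linear agents with norm-bounded static couplings on undirected graphs, bounded degeneracy is necessary and sufficient for a sampling rate that does not grow with the network. Link-by-link IQC analysis certifies such a rate whenever one exists. When the degeneracy is large, a joint IQC for shared clocks improves the certified interval by a factor that ranges from a constant to order $\sqrt D/\ln D$, depending on the graph. The resulting certificate is optimal up to a constant factor.

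The constants in (8) have not been optimized, and no combinatorial formula is given for $\kappa$ on a general graph. Directed graphs and nonlinear couplings are not covered, and remain to be investigated.
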